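# The jump method for the number of clusters: A short proof by conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The jump method of Sugar and James estimates the number of clusters by locating the largest increment in a negative power of the k-means distortion. Their main theorem says that this recovers the number of components of a well separated mixture. We give a short, self-contained proof, in which an observation is written as a random mean plus independent noise and we condition on each term in turn. The argument needs no truncation, tail estimates or fourth moments, and it gives the best possible separation constant. The original statement needs a correction. Because of an extra factor of the dimension $p$, its finite-dimensional criterion is true for $p\le4$ but false for every $p\ge5$, and its claim about $p\to\infty$ is false. We prove a strengthening of the corrected theorem in all dimensions and find the exact separation threshold as $p\to\infty$.

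## 1 Introduction

Most clustering algorithms must be told how many groups to look for. Rules for choosing this number include the gap statistic (Tibshirani *et al.*, 2001) and the jump method (Sugar and James, 2003). The latter remains in use as a step in other procedures (Lithio and Maitra, 2018; Qiao *et al.*, 2026). Its general justification is Theorem 3 of Sugar and James, which is the subject of this paper. The only earlier proof we know of is theirs. It truncates each cluster to a ball, considers all allocations of centers among the balls, controls the discarded tails by fourth moments, and then appeals to a bound from rate distortion theory.

The setting is as follows. For a finite set of centers $C$, let $\rho_C(\mathbf x)=\min_{\mathbf c\in C}\|\mathbf x-\mathbf c\|$. The *distortion* of a square integrable random vector $\mathbf U$ in $\mathbb R^m$ is

$$d_K(\mathbf U)=\frac1m\inf_{1\le |C|\le K}E\,\rho_C(\mathbf U)^2. \tag{1}$$

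Let $\mathbf X$ be an equally weighted mixture of $G$ clusters in $\mathbb R^p$ that are identically distributed apart from location. We standardize their common covariance to the identity, which turns Mahalanobis distance into Euclidean distance, and write $d_K=d_K(\mathbf X)$. Given $Y>0$ and $K_{max}\ge G$, the jump method has two steps:

1. Form $J_K=d_K^{-Y}-d_{K-1}^{-Y}$ for $1\le K\le K_{max}$, with the convention $d_0^{-Y}=0$.
2. Report the $K$ for which $J_K$ is largest.

We say that the method *selects* $G$ if $J_G>J_K$ for every other $K\le K_{max}$.

Our proof rests on the fact that adding an independent random vector cannot decrease distortion. Applied to the means, this shows that fewer than $G$ centers fit badly. Applied to the noise, it shows that more than $G$ centers cannot fit too well. Overlap between the clusters never has to be estimated.

The theorem cannot be proved exactly as printed, because two of its three assertions admit a counterexample. The original argument omits the division by the dimension in (1) at one step. We prove a result stronger than the one that argument gives when the division is restored, and we show that a correction is unavoidable.

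Section 2 collects three elementary facts about distortion. Section 3 applies them to Gaussian clusters. Section 4 gives the main theorem and compares it with the original, and Section 5 discusses related work. The whole proof of the main theorem is in Appendices A.1 and A.3. Theorem and equation numbers attributed to Sugar and James refer to the manuscript version of their paper.

## 2 Distortion and independent sums

### 2.1 Mixtures as sums

The model of Section 1 can be written

$$\mathbf X=\mathbf M+\mathbf Z, \tag{2}$$

where $\mathbf M$ is uniform on the cluster means $\mu_1,\dots,\mu_G$, and $\mathbf Z=(Z_1,\dots,Z_p)$ is independent of $\mathbf M$ with mean zero and identity covariance. Throughout, the means are at least $\Delta\sqrt p$ apart. When $G=1$ we take $\Delta=\infty$ and $\infty^{-Y}=0$.

For a random vector with density $f$, let $H=-\int f\log_2 f$ be its entropy. We put

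$$H^*=\min_l H(Z_l),\qquad N=\frac{2^{2H^*}}{2\pi e}.$$

Statements involving $N$ assume $H^*>-\infty$, since their hypotheses cannot otherwise be met.

### 2.2 Three distortion inequalities

The following results are proved from first principles in Appendix A.1.

**(I)** If $\mathbf U$ and $\mathbf V$ are independent, then $d_K(\mathbf U+\mathbf V)\ge d_K(\mathbf U)$.

**(II)** If $\mathbf U$ has a density on $\mathbb R^m$ with finite entropy, then

$$d_K(\mathbf U)\ge K^{-2/m}\,\frac{2^{2H(\mathbf U)/m}}{2\pi e}.$$

**(III)** In model (2),

$$d_K(\mathbf M)+1-\frac{K-1}{p}\ \le\ d_K\ \le\ d_K(\mathbf M)+1 .$$

The ideas behind them are standard. Result (I) is a case of the concavity of quantization error under mixing (Graf and Luschgy, 2000). Result (II) is the lower bound of Shannon (1959) for a code with $K$ words, and we prove it by the usual maximum entropy argument. The lower bound in (III) is a variant of the spectral bounds for k-means of Zha *et al.* (2001) and Ding and He (2004), which Liu and Tan (2017) apply to mixtures. We need (III) only when $p\to\infty$.

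## 3 Results for Gaussian clusters

Sugar and James motivate their method by a limit in which the number of centers grows exponentially with the dimension. Their Theorem 1 treats one Gaussian cluster, and their Theorem 2 treats a mixture with $\Delta>6$. Result (I) lets us handle both at once with no separation assumption.

**Theorem 1** *Fix $G$ and $k>1$, and let $K=\lfloor k^p\rfloor$. If $\mathbf Z$ is Gaussian then, however the means are placed, $d_K\to k^{-2}$ as $p\to\infty$.*

Appendix A.2 contains the proof. The case $G=1$ is the classical source coding theorem for a Gaussian, and the mixture is squeezed between two instances of that case. Theorem 1 is not used in Section 4.

Theorem 2 of Sugar and James also asserts that $d_K\to\infty$ for $K<G$. This is where the extra factor of $p$ first appears. Two clusters whose means are $\Delta\sqrt p$ apart have $d_1=1+\Delta^2/4$ in every dimension. The correct behavior for fixed $K$ is given by (III), namely $d_K-d_K(\mathbf M)\to1$.

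## 4 Results for general clusters

### 4.1 The main theorem

**Theorem 2** *In model (2), let $G\le K_{max}$ and $Y>0$, and put*

$$a=\frac{\Delta^2}{2G},\qquad b=\frac{N}{K_{max}^2}.$$

*(i) In every dimension, the jump method selects $G$ if*

$$a^{-Y}<\tfrac12\quad\text{and}\quad a^{-Y}+b^{-Y}<2. \tag{3}$$

*(ii) In every dimension, it selects $G$ for all sufficiently large $\Delta$ if*

$$0<Y<\left[\log_2(2\pi eK_{max}^2)-2H^*\right]^{-1}. \tag{4}$$

*When $G=1$, condition (4) alone suffices.*

*(iii) It selects $G$ for all $p\ge p_0(G,K_{max},\Delta,Y)$, whatever the distribution of $\mathbf Z$, if*

$$(1+a)^{-Y}<\tfrac12. \tag{5}$$

Appendix A.3 contains the proof. With fewer than $G$ centers, two means must share a center, and this costs at least $a$. With at most $K_{max}$ centers, the noise costs at least $b$. By (I) the mixture inherits both bounds. Since $d_G\le1$, the transformed distortion is at most $a^{-Y}$ before $G$ and lies between $1$ and $b^{-Y}$ from $G$ onward. Condition (3) says that the gap between these two ranges is wider than either range.

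### 4.2 Comparison with the original statement

Sugar and James assume finite fourth moments and use the quantities

$$W=1-\frac{6^4\,\mathrm{Var}(\|\mathbf Z\|^2/p)}{(\Delta^2-36)^2},\qquad A=\frac{p\Delta^2W}{9G},\qquad B=W\left[b-\frac{\Delta^2}{36}(1-W)\right].$$

As real powers of $A$ and $B$ are taken, both are understood to be positive. Their Theorem 3 asserts that the largest jump is at $G$ in each of three situations:

- **(S1)** $\Delta>6$, $A^{-Y}<1/2$ and $A^{-Y}+B^{-Y}<2$.
- **(S2)** Condition (4) holds and $\Delta\to\infty$.
- **(S3)** Condition (4) holds, the coordinates of $\mathbf Z$ are independent, $\Delta>6$ and $p\to\infty$.

Their proof uses $d_{G-1}\ge A$. However, $A$ is obtained as a lower bound for the expected squared distance, which is $p\,d_{G-1}$. One can repair this either by deleting $p$ from $A$ or by rescaling the separation. Theorem 2 covers both repairs.

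**Corollary 1**

*(a) Assertion (S2) holds as printed, as does Corollary 1 of Sugar and James on the case $G=1$.*

*(b) Assertion (S1) holds as printed for $p\le4$. It holds for all $p$ if the factor $p$ in $A$ is replaced by $1$, or even by $9/2$.*

*(c) If the means are at least $\Delta p$ apart instead of $\Delta\sqrt p$, then (S1) and (S3) hold with no other change.*

This is verified in Appendix A.4. Our last result shows that the printed statement fails in all the remaining dimensions and that our separation conditions are sharp. Write $\mathbf 1=(1,\dots,1)$.

**Theorem 3**

*(a) Let $\mathbf Z$ be uniform on $[-\sqrt3,\sqrt3]^p$, let $G=K_{max}=2$ with means $\mathbf 0$ and $62\cdot\mathbf 1$, and let $Y=1/10$. For every $p\ge5$, condition (4) and the hypotheses of (S1) hold with $\Delta=62$, yet $J_1>J_2$. Hence (S1) is false for every $p\ge5$, and (S3) is false.*

*(b) In no dimension can $a$ be replaced in (3) by $\lambda a$ for a constant $\lambda>1$.*

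*(c) Fix $G\ge2$, $\Delta>0$ and $Y>0$ with $(1+a)^{-Y}>1/2$. For all large $p$ there are means with minimum distance $\Delta\sqrt p$ such that $J_{G-1}>J_G$, whatever the distribution of $\mathbf Z$.*

Appendix A.5 contains the proof. By Theorems 2(iii) and 3(c), the threshold for a guarantee as $p\to\infty$ is exactly

$$\Delta^2=2G\,(2^{1/Y}-1).$$

This takes the place of $\Delta>6$ in (S3). Above the threshold, neither independent coordinates nor the restriction (4) is needed.

## 5 Discussion

We have kept two steps from Sugar and James: applying an entropy bound one coordinate at a time, and the final comparison of jumps. The simplification lies in the passage from a single cluster to the mixture. Their Lemma 2 performs it by approximating the mixture with clusters of disjoint support, which is the source of $W$, the fourth moments and the condition $\Delta>6$. Only a lower bound is needed there, and conditioning supplies one with no error term. Conditioning on the other summand replaces their truncation argument for $K<G$.

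Other theoretical work on choosing the number of clusters addresses different questions. Sarkar and Ghosh (2016) let the dimension grow with the sample size fixed. Bhattacharyya *et al.* (2020) give algorithms for finding the number of clusters, and Pérez-Reche (2026) studies the null behavior of an elbow statistic. Gassiat and Naulet (2026) consider minimax estimation of the order of a Gaussian mixture. Our results, like the original theorem, concern the population distortion and do not address sampling error. Also, Theorem 2(iii) keeps $Y$ fixed, so it does not cover the popular choice $Y=p/2$.

## A Proofs

### A.1 Proof of results (I)–(III)

**(I).** Let $|C|\le K$. For each fixed $\mathbf v$,

$$E\,\rho_C(\mathbf U+\mathbf v)^2=E\,\rho_{C-\mathbf v}(\mathbf U)^2\ge m\,d_K(\mathbf U).$$

Integrate over the distribution of $\mathbf V$. ∎

**(II).** Let $|C|\le K$, let $f$ be the density of $\mathbf U$, and put $D=E\rho_C(\mathbf U)^2/m>0$. The function $g=\exp(-\rho_C^2/(2D))$ is at most the sum over $\mathbf c\in C$ of the kernels $\exp(-\|\mathbf x-\mathbf c\|^2/(2D))$. Integrating and using Jensen's inequality,

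$$K(2\pi D)^{m/2}\ \ge\ \int g\ \ge\ E\,\frac{g(\mathbf U)}{f(\mathbf U)}\ \ge\ \exp E\ln\frac{g(\mathbf U)}{f(\mathbf U)}\ =\ e^{-m/2}\,2^{H(\mathbf U)}.$$

Solve for $D$. ∎

**(III).** For the upper bound, assign $\mathbf X$ to the center nearest $\mathbf M$. Since $\mathbf Z$ is centered and independent of $\mathbf M$, the expected squared error is $E\rho_C(\mathbf M)^2+p$.

For the lower bound, let $|C|\le K$ and fix $\mathbf c_0\in C$. Let $P$ be the orthogonal projection onto the span of $C-\mathbf c_0$, and let $Q=I-P$. Then $E\|Q\mathbf Z\|^2=\operatorname{tr}Q\ge p-K+1$. For every $\mathbf c\in C$,

$$\|\mathbf X-\mathbf c\|^2=\|\mathbf M+P\mathbf Z-\mathbf c\|^2+\|Q\mathbf Z\|^2+2\langle \mathbf M-\mathbf c_0,Q\mathbf Z\rangle .$$

Only the first term on the right depends on $\mathbf c$. Minimize over $\mathbf c$ and take expectations. The first term contributes at least $p\,d_K(\mathbf M)$ by (I), and the last has mean zero. ∎

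### A.2 Proof of Theorem 1

Let $n=\lfloor K/G\rfloor$, so that $n^{1/p}\to k$. For large $p$,

$$k^{-2}\le K^{-2/p}\le d_K(\mathbf Z)\le d_K\le d_n(\mathbf Z).$$

The second inequality is (II) with $H(\mathbf Z)=\frac p2\log_2(2\pi e)$, and the third is (I). The last follows by translating a set of $n$ centers to each mean.

To bound $d_n(\mathbf Z)$ we use the classical random spherical code (see Sakrison, 1968). Fix $\theta\in(0,\pi/2)$ with $k\sin\theta>1$. Take centers $\sqrt p\cos\theta\,\mathbf U_i$, where $\mathbf U_1,\dots,\mathbf U_n$ are uniform unit vectors, independent of each other and of $\mathbf Z$. Each $\mathbf U_i$ lies within angle $\theta$ of a given direction with probability

$$q=\frac{\int_0^\theta\sin^{p-2}t\,dt}{\int_0^\pi\sin^{p-2}t\,dt}\ \ge\ \frac1\pi\int_0^\theta\sin^{p-2}t\,\cos t\,dt=\frac{\sin^{p-1}\theta}{\pi(p-1)} .$$

Thus $nq\to\infty$. By rotation invariance, $T=\max_i\langle\mathbf U_i,\mathbf Z/\|\mathbf Z\|\rangle$ is independent of $\mathbf Z$. Since $T\ge-1$ and $\Pr(T<\cos\theta)=(1-q)^n\to0$, we have $\liminf ET\ge\cos\theta$. Averaging over the centers gives

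$$d_n(\mathbf Z)\le1+\cos^2\theta-2\cos\theta\,\frac{E\|\mathbf Z\|}{\sqrt p}\,ET .$$

Finally, $E\big|\|\mathbf Z\|/\sqrt p-1\big|\le E\big|\|\mathbf Z\|^2/p-1\big|\le\sqrt{2/p}$. Therefore $\limsup d_n(\mathbf Z)\le\sin^2\theta$, and we let $\sin\theta$ decrease to $1/k$. ∎

### A.3 Proof of Theorem 2

**(i).** If there are fewer than $G$ centers, two means $\mu_i,\mu_j$ share a nearest center $\mathbf c$, and

$$\|\mu_i-\mathbf c\|^2+\|\mu_j-\mathbf c\|^2\ge\tfrac12\|\mu_i-\mu_j\|^2\ge\tfrac12p\Delta^2 .$$

Each mean has probability $1/G$, so (I) gives

$$d_K\ge d_K(\mathbf M)\ge a\qquad(1\le K<G). \tag{6}$$

Next, $\min_{\mathbf c}\sum_l(Z_l-c_l)^2\ge\sum_l\min_{\mathbf c}(Z_l-c_l)^2$. Hence (I), together with (II) for $m=1$, gives

$$d_K\ge d_K(\mathbf Z)\ge\frac1p\sum_{l=1}^p d_K(Z_l)\ge b\qquad(1\le K\le K_{max}). \tag{7}$$

Placing centers at the means shows that $d_K\le1$ for $K\ge G$. Consequently

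$$J_G\ge1-a^{-Y},\qquad J_K\le a^{-Y}\ \ (K<G),\qquad J_K\le b^{-Y}-1\ \ (G<K\le K_{max}). \tag{8}$$

By (3), both upper bounds are strictly less than $1-a^{-Y}$.

**(ii).** Condition (4) says that $b^{-Y}<2$. Since $a^{-Y}\to0$ as $\Delta\to\infty$, and $a^{-Y}=0$ when $G=1$, condition (3) follows.

**(iii).** Let $p>K_{max}$, $b'=1-K_{max}/p$ and $a'=a+b'$. By (III) and the bound on $d_K(\mathbf M)$ in (6), we have $d_K\ge a'$ for $K<G$ and $d_K\ge b'$ for $K\le K_{max}$. So (8) holds with $a',b'$ in place of $a,b$. As $p\to\infty$ we have $a'\to1+a$ and $b'\to1$. By (5), the pair $a',b'$ therefore satisfies (3) for all large $p$. ∎

*Remark.* The corrected criterion also holds for clusters of different shapes with identity covariance, with $H^*$ the minimum over clusters and coordinates. Conditioning on the cluster still gives $d_K\ge b$. For $K<G$, some mean is at distance at least $\Delta\sqrt p/2$ from every center. If $\Delta\ge6$, the triangle inequality shows that this cluster has $E\rho_C\ge(\Delta/2-1)\sqrt p\ge\Delta\sqrt p/3$. Hence $d_K\ge\Delta^2/(9G)$, and (i) and (ii) hold with this value of $a$.

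### A.4 Proof of Corollary 1

Part (a) is Theorem 2(ii).

For (b), positivity of $A$ gives $0<W\le1$. Hence $B\le b$, and $s\Delta^2W/(9G)\le a$ whenever $0<s\le9/2$. The hypotheses of (S1), with $s$ in place of the factor $p$, therefore imply (3).

For (c), apply Theorem 2(i) with $\Delta\sqrt p$ in place of $\Delta$. Then $a=p\Delta^2/(2G)\ge A$, which gives (S1). For (S3), fix any separation parameter $\Delta_0$ that satisfies (5). We have $\Delta\sqrt p\ge\Delta_0$ for large $p$, so Theorem 2(iii) applies with $\Delta_0$. ∎

### A.5 Proof of Theorem 3

We begin with a calculation that serves for both (a) and (b). Let $G=K_{max}=2$, let $\mathbf Z$ be uniform on $[-\sqrt3,\sqrt3]^p$, and take means $\mathbf 0$ and $\Delta\mathbf 1$ with $\Delta>2\sqrt3$. Then $d_1=1+\Delta^2/4=1+a$.

Each coordinate $X_l$ has density at most $1/(4\sqrt3)$. It therefore lies within distance $t$ of a given two-point set with probability at most $t/\sqrt3$, and

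$$d_2(X_l)\ge\int_0^{\sqrt3}2t\left(1-\frac t{\sqrt3}\right)dt=1.$$

Averaging over coordinates as in (7) gives $d_2\ge1$, so $d_2=1$. Thus $J_1=(1+a)^{-Y}$ and $J_2=1-J_1$, which means that

$$J_1>J_2\quad\text{if and only if}\quad 1+a<2^{1/Y}. \tag{9}$$

**(a).** Here $1+a=962<2^{10}$, so $J_1>J_2$. It remains to check the hypotheses. For $p\ge5$ we have $\mathrm{Var}(\|\mathbf Z\|^2/p)=4/(5p)\le0.16$, so

$$0\le 1-W\le\frac{1296\times0.16}{3808^2}<2\times10^{-5}.$$

Also $H^*=\log_2\sqrt{12}$, so $b=3/(2\pi e)>0.175$. It follows that

$$A\ge\frac{5\times3844}{18}\,W>1060>2^{10},\qquad B>W\,(0.175-107\times2\times10^{-5})>\frac16 .$$

Hence $A^{-Y}<1/2$ and $b^{-Y}\le B^{-Y}<6^{1/10}<3/2$. These give the hypotheses of (S1) and condition (4). The coordinates of $\mathbf Z$ are independent, so the example also contradicts (S3).

**(b).** For large $\Delta$, choose $Y$ with $1+a<2^{1/Y}<\lambda a$. Then $(\lambda a)^{-Y}<1/2$. As $\Delta\to\infty$ we have $Y\to0$, so eventually $b^{-Y}<3/2$. The modified condition (3) then holds, but $J_1>J_2$ by (9).

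**(c).** Write $(1+a)^{-Y}=\frac12+\varepsilon$ with $\varepsilon>0$. For a constant $L\ge\Delta$, take $\mu_j=jL\mathbf 1$ for $j<G$ and $\mu_G=\mu_{G-1}+\Delta\mathbf 1$.

Replacing the last two means by their midpoint shows that $d_{G-1}(\mathbf M)\le a$. By (III), $d_{G-1}^{-Y}\ge\frac12+\varepsilon$.

If $G\ge3$, the argument for (6), applied to the first $G-1$ means, gives $d_{G-2}\ge L^2/(2G)$. We can therefore choose $L$, independently of $p$, so that $d_{G-2}^{-Y}\le\varepsilon$. For $G=2$ this inequality holds by convention.

Lastly, (III) gives $d_G^{-Y}\le(1-G/p)^{-Y}<1+\varepsilon$ for large $p$. Combining the three bounds,

$$J_{G-1}-J_G=2d_{G-1}^{-Y}-d_{G-2}^{-Y}-d_G^{-Y}>0 .\qquad ∎$$
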